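# Dead Times and Lattices: Which Missingness Patterns Make Different OOMs Look Alike?

Claude

*Autonomous unpublished manuscript*

## Abstract

An observable operator model (OOM) is to be learned from one trajectory whose values go missing according to an unknown rule that may depend on all earlier observations. We ask which rules can make different OOMs indistinguishable. For generic OOMs of any dimension over at least three symbols, only two kinds can. In a *dead-time* rule, the length of each gap is a function of the last observed symbol. In a *lattice* rule, the distances between observations have a common divisor greater than one. A single estimator is consistent whenever a positive fraction of the values is observed and the gaps of positive frequency have neither form. The missingness need not be stationary or random, and it need never reveal two consecutive values. Both obstructions occur on open sets of models. In dimension $d$, an arbitrarily small missing rate can make $\binom{2d-2}{d-1}$ different models generate data with exactly the same law.

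## 1 Introduction

An OOM (Jaeger, 2000) describes a stochastic process by one matrix per symbol, and a missing value acts as the sum of these matrices. Thon (2017) built a spectral learning algorithm on this fact. He also introduced missingness that is *always missing sequentially at random* (AMSAR), meaning that it depends only on what has already been observed. His consistency result needs stationary missingness that is independent of the data and gives every pattern positive probability. Liu (2018) proposed that these three requirements can be dropped.

Some restriction is needed. Take a Markov chain on $\{a,b\}$ with $\mathbb P(a\to a)=t$ and $\mathbb P(b\to a)=q$, and hide the one value that follows each observed $a$. The data depend on $t$ only through $t^2+(1-t)q$, which is unchanged by $t\mapsto q-t$. For $q=0.1$, the chains with $t=0.02$ and $t=0.08$ therefore cannot be told apart, although over 90% of the values are seen. We call such models *aliases*, and we ask for all the missingness patterns that create them.

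For complete data, generic identifiability of hidden Markov models is classical (Petrie, 1969; Allman et al., 2009). Aliasing by regular subsampling is also well known, and comes from the non-uniqueness of matrix roots and logarithms (Hansen and Sargent, 1983; Higham and Lin, 2011). Markov chains observed at irregular times have been estimated under sparsity assumptions (Barsotti et al., 2014), and under stationary sampling with a spectral condition (Aurouet and Patilea, 2025). Perets et al. (2023) treat hidden Markov models with gaps at unknown positions. Grüger et al. (1991) showed that choosing the next observation time from the current observation leaves the likelihood valid, which does not settle identifiability. We know of no earlier classification of history-dependent missingness for models with unobserved states.

Our answer depends only on the *gap set* of the trajectory. This is the set of pairs $(x,g)$ for which "$x$, followed by exactly $g$ missing values" has positive upper frequency. Theorem 3.10 shows that, over three or more symbols, a generic OOM can be learned unless the gap set is of dead-time or lattice type. It also shows, over any alphabet, that the model is determined up to a finite list, which depends on the missingness only through a lower bound on the observed fraction. Section 4 shows that neither exception can be removed.

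The main step is Proposition 3.5. Two indistinguishable models are related by a change of coordinates that could, at first sight, vary with the history. We prove that it is constant.

### 1.1 Notation

Let $\Sigma$ have $m\ge2$ letters, let $d\ge2$, and put $\Gamma=\Sigma\cup\{\emptyset\}$. The letters from $\Sigma$ in a word over $\Gamma$ are its *observed symbols*. Let $\sigma=(1,\dots,1)$ be a row vector and $e_1,\dots,e_d$ the standard basis of $\mathbb R^d$. For a tuple $\theta=(\tau_x)_{x\in\Sigma}$ of $d\times d$ matrices, write
$$T=\tau_\emptyset=\sum_{x\in\Sigma}\tau_x,\qquad \tau_{o_1\cdots o_n}=\tau_{o_n}\cdots\tau_{o_1},\qquad A_{x,g}=T^g\tau_x .$$
Let $\Theta$ be the affine space of real tuples with $\sigma T=\sigma$. Primed symbols refer to a second tuple $\theta'$. Two tuples are *similar* if they are simultaneously conjugate.

## 2 Background

### 2.1 OOMs and AMSAR Missingness

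We write an OOM as a pair $(\theta,\omega)$ with $\theta\in\Theta$, $\sigma\omega=1$, and $f(w):=\sigma\tau_w\omega\ge0$ for all $w\in\Sigma^*$. It generates the process $X$ with $\mathbb P(X_{1:n}=w)=f(w)$. The formula for $f$ extends to $\Gamma^*$, with $\emptyset$ as a wildcard.

We observe $O_t\in\{X_t,\emptyset\}$. The missingness is *AMSAR* if the event $O_t=\emptyset$ is conditionally independent of $X$ given $O_{1:t-1}$. In that case (Thon, 2017; Liu, 2018, Section 3.1),
$$\mathbb P(O_{1:n}=w)=\pi(w)f(w),\qquad \mathbb P(O_t=x\mid O_{1:t-1},\,O_t\ne\emptyset)=\sigma\tau_x\omega_t. \tag{1}$$
Here $\omega_t=\tau_{O_{1:t-1}}\omega/f(O_{1:t-1})$ is the *state*. The factor $\pi$ depends only on the missingness rule. It sums to 1 over the words obtained by hiding letters of any fixed word in $\Sigma^n$.

Let $\mathcal K$ be the set of OOMs with $\|\tau_wv\|_\infty\le\sigma\tau_wv$ for all $w\in\Sigma^*$ and $v\in\{\omega,e_1,\dots,e_d\}$. All their parameters and states have entries in $[-1,1]$, and $\mathcal K$ is compact.

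**Lemma 2.1.** *Every process generated by an OOM of dimension at most $d$ is generated by a member of $\mathcal K$. If two members of $\mathcal K$ differ entrywise by at most $\varepsilon$, then $\sum_{w\in\Sigma^n}|f(w)-f'(w)|\le(d+nmd^2)\varepsilon$.*

*Proof.* We use Auerbach's maximal-volume argument. The conditional laws $f(w\,\cdot)/f(w)$ span a space of dimension $r\le d$. Let $C$ be their closure, which is compact. The shift $\phi\mapsto\phi(x\,\cdot)$ maps each $\phi\in C$ into $\phi(x)C$. Choose a basis in $C$ of maximal volume. By Cramer's rule, all points of $C$ have coordinates in $[-1,1]$. Evaluation at the empty word is the sum of the coordinates. The shift matrices thus have the required properties. If $r<d$, append zero rows and then copies of the first column.

For the second claim, replace the factors of $\sigma\tau_w\omega$ one at a time. Use $\sum_{w\in\Sigma^k}|\sigma\tau_wv|\le\|v\|_1$ and $\sum_{w\in\Sigma^k}\|\tau'_w\omega'\|_\infty\le1$. ∎

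### 2.2 Generic OOMs

Call $\theta\in\Theta$ *generic* if no nonzero polynomial function on $\Theta$ with rational (equivalently, algebraic) coefficients vanishes at $\theta$. Lebesgue-almost every tuple is generic.

To show that a polynomial is nonzero, we often evaluate it at
$$\theta^\circ:\quad \tau_x=\operatorname{diag}(p_{1,x},\dots,p_{d,x}).$$
Here one letter $b$ is fixed, the $p_{i,x}$ with $x\neq b$ are independent indeterminates, and $p_{i,b}=1-\sum_{x\ne b}p_{i,x}$. At $\theta^\circ$ we have $T=I$. We write $p_i(w)$ for the product of the $p_{i,x}$ over the observed symbols $x$ of $w$.

**Lemma 2.2.** *Let $\theta$ be generic.*

*(a) The matrix $\sum_xc_x\tau_x$ is invertible for every nonzero vector $c$ of algebraic numbers. Every power $T^q$, $q\ge1$, has simple spectrum.*

*(b) If $w_1,\dots,w_d\in\Gamma^*$ contain pairwise different numbers of observed symbols, the rows $\sigma\tau_{w_k}$ are linearly independent. This also holds at $\theta^\circ$.*

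*(c) If $u,v\in\Gamma^*$ begin with different letters, then $\tau_u$ and $\tau_v$ have no common invariant subspace other than $0$ and the whole space.*

*Proof.* (a) The determinant is nonzero at $\theta^\circ$. The discriminant of $T^q$ is nonzero when $T$ has distinct positive eigenvalues.

(b) At $\theta^\circ$ the rows are $(p_i(w_k))_i$. The polynomials $p\mapsto p(w_k)$ have different degrees, so they are independent, and $\det[p_i(w_k)]\neq0$.

(c) The complex tuples for which the claim fails form a Zariski-closed set defined over $\mathbb Q$, invariant under scaling and conjugation. If this set contains $\theta$, it contains the complexification of $\Theta$. It then contains every tuple whose sum is not nilpotent, and hence every tuple. So it suffices to prove the claim when all $md^2$ entries are algebraically independent.

Specializing every $\tau_x$ to one matrix $M$ of indeterminates makes $\tau_u$ a multiple of $M^{|u|}$. Hence the characteristic polynomial of $\tau_u$ is separable with Galois group $S_d$. A common invariant subspace of dimension $0<k<d$ is spanned by $k$ eigenvectors of $\tau_u$. By Galois conjugation, every such span is $\tau_v$-invariant. Taking intersections, so is every eigenline. Thus $\tau_{uv}=\tau_{vu}$ identically.

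Now take $\tau_x=\left(\begin{smallmatrix}z&\beta_x\\0&1\end{smallmatrix}\right)\oplus0$, where the $\beta_x$ and their mean $\beta_\emptyset$ are all different. The $(1,2)$ entry of $\tau_{o_1\cdots o_n}$ divided by its $(2,2)$ entry is $\sum_t\beta_{o_t}z^{n-t}$. This polynomial distinguishes $uv$ from $vu$, a contradiction. ∎

## 3 Learning OOMs up to Aliasing

### 3.1 The Types of Gap Sets

**Definition 3.1.** The *gap set* $\mathcal G\subseteq\Sigma\times\mathbb N_0$ of a trajectory consists of the pairs $(x,g)$ for which the occurrences of $x\emptyset^g$ followed by an observed symbol have positive upper density.

A subset $\mathcal G$ of $\Sigma\times\mathbb N_0$ is *full* if every letter occurs in it. A full set is of *dead-time type* if it is the graph of a non-constant function $\Sigma\to\mathbb N_0$. It is of *lattice type* if
$$k(\mathcal G):=\gcd\{g+1:(x,g)\in\mathcal G\}\ge2 .$$
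We also put
$$\mathcal A(\theta,\mathcal G)=\{\theta'\in\Theta: A'_{x,g}=A_{x,g}\text{ for all }(x,g)\in\mathcal G\}.$$

For example, if the distances between observations alternate between 2 and 3 and all symbols occur before both kinds of gap, then $\mathcal G=\Sigma\times\{1,2\}$. This set is of neither type.

### 3.2 An Estimator

Divide the parameter cube into cells of side $n^{-4}$, and choose one point of $\mathcal K$ in each cell that meets $\mathcal K$. The chosen points form a set $\mathcal N_n$ of size $n^{O(1)}$. For $\mathcal M\in\mathcal K$, let $[\mathcal M]_n$ be the chosen point in its cell.

> **Algorithm 1.**
>
> INPUT: $O_{1:n}$. PARAMETER: the dimension $d$.
>
> 1. Say that $\mathcal M\in\mathcal K$ *passes test $k$* if $f_{[\mathcal M]_k}(O_{1:k})\ge e^{-\sqrt k}\max_{N\in\mathcal N_k}f_N(O_{1:k})$.
> 2. Choose $(\hat\theta_n,\hat\omega_n)\in\mathcal K$ that passes tests $j,\dots,n$, with $j$ as small as possible.
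>
> OUTPUT: $\hat\theta_n$.

The algorithm uses no knowledge of the missingness rule. We make no claim about its computational cost.

### 3.3 Theoretical Analysis of Aliases

A *schedule* assigns a number $g(w)\in\mathbb N_0$ to each nonempty $w\in\Sigma^*$ of length at most $md$. For $w=x_1\cdots x_n$, put
$$\langle w\rangle=x_1\emptyset^{g(x_1)}x_2\emptyset^{g(x_1x_2)}\cdots x_n\emptyset^{g(w)}.$$

**Proposition 3.2.** *Fix a schedule and a generic $\theta$. Only finitely many $\theta'\in\Theta$ satisfy $\sigma\tau'_{\langle w\rangle}=\sigma\tau_{\langle w\rangle}$ for all $|w|\le md$. Each such $\theta'$ is generic, and the entries of $\theta$ are algebraic over $\mathbb Q(\theta')$.*

*Proof.* Let $\Phi(\theta)=(\sigma\tau_{\langle w\rangle})_{|w|\le md}$. We first show that the differential of $\Phi$ is injective at $\theta^\circ$. Let $\Delta=(\Delta_x)$ be in its kernel, with entries polynomial in the $p_{i,x}$. Put $\Delta_\emptyset=\sum_x\Delta_x$. Since $\Delta$ is tangent to $\Theta$, we have $\sigma\Delta_\emptyset=0$.

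Fix $j$, and let $\alpha_i(w)$ be the derivative of the $(i,j)$ entry of $\tau_{\langle w\rangle}$ in direction $\Delta$. It vanishes for the empty word, and
$$\alpha_i(wx)=p_{i,x}\alpha_i(w)+p_j(w)\big(\Delta_x^{ij}+g(wx)\,p_{j,x}\Delta_\emptyset^{ij}\big),\qquad\sum_i\alpha_i(w)=0. \tag{2}$$

Suppose that $i\ne j$ and the $\Delta^{ij}_x$ are not all zero. Regard all quantities as polynomials in the indeterminates $p_{i,\cdot}$ over the field $F_i$ generated by the other indeterminates. Let $\nu=\max_x\deg\Delta_x^{ij}$.

The map $(\Delta_x^{ij})_x\mapsto(\alpha_i(x))_x$ is $F_i$-linear with determinant $1+\sum_xg(x)p_{j,x}\neq0$. Hence some $\alpha_i(x)$ has degree $\nu$. By (2), $\alpha_i(x^n)$ has degree $\nu+n-1$, so $\alpha_i(x),\dots,\alpha_i(x^{md})$ are independent over $F_i$. But $\alpha_i(w)=-\sum_{k\ne i}\alpha_k(w)$ lies in the $F_i$-span of the $m(d-1)$ polynomials $\Delta_y^{kj}$ with $k\neq i$. This is a contradiction.

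So every $\Delta_x$ is diagonal. Then $\sigma\Delta_\emptyset=0$ gives $\Delta_\emptyset=0$, and (2) for words of length one gives $\Delta=0$.

By the Jacobian criterion, $\mathbb Q(\Phi(\theta))$ has transcendence degree $\dim\Theta$. Every complex point of the fiber through $\theta$ is therefore generic and algebraic over this field. The fiber is thus a countable algebraic set, hence finite. Finally, $\mathbb Q(\Phi(\theta))\subseteq\mathbb Q(\theta')$. ∎

**Proposition 3.3.** *Let $\theta$ be generic and $\mathcal G$ full.*

*(a) If $\mathcal G$ is not of dead-time type, then $|\mathcal A(\theta,\mathcal G)|\le k(\mathcal G)^{d-1}$. In particular, $\mathcal A(\theta,\mathcal G)=\{\theta\}$ if $\mathcal G$ is of neither type.*

*(b) If $\mathcal G$ is of dead-time type with largest gap $\bar g$, then $|\mathcal A(\theta,\mathcal G)|\le\binom{d(\bar g+1)-1}{d-1}$.*

*Proof.* Choose $g(x)$ with $(x,g(x))\in\mathcal G$ for each $x$. Let $\theta'\in\mathcal A(\theta,\mathcal G)$. It is generic by Proposition 3.2. It is determined by $T'$, since $\tau'_x=T'^{-g(x)}A_{x,g(x)}$.

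(a) If some letter has two gaps differing by $q>0$, then $T'^q=T^q$. Otherwise $\mathcal G=\Sigma\times\{q-1\}$ for some $q$, and summing over $x$ gives $T'^q=T^q$ again. So $T'$ commutes with $T^q$, which has simple spectrum.

A left eigenvector $\ell$ of $T$ with eigenvalue $\lambda$ therefore satisfies $\ell T'=\zeta\lambda\ell$ with $\zeta^q=1$. Then $\ell\tau'_x=\zeta^{-g(x)}\ell\tau_x$, and summing gives
$$\ell\sum_x(\zeta^{-g(x)}-\zeta)\tau_x=0.$$
By Lemma 2.2(a), $\zeta^{g(x)+1}=1$ for all $x$. The choice of the $g(x)$ was arbitrary, so $\zeta^{k(\mathcal G)}=1$. For $\ell=\sigma$ we have $\zeta=1$, which leaves at most $k(\mathcal G)^{d-1}$ possibilities.

(b) Put
$$Q(\lambda)=\sum_x\lambda^{-g(x)-1}A_{x,g(x)}-I. \tag{3}$$
If $\ell T'=\lambda\ell$, then $\ell Q(\lambda)=0$. The polynomial $\det(\lambda^{\bar g+1}Q(\lambda))$ has degree $d(\bar g+1)$. Its roots are simple, since its discriminant is not identically zero: take $\tau_x=T$ for one letter with gap $\bar g$, and $\tau_y=0$ for the others. So each root determines $\ell$ up to scale. Hence $T'$ is determined by its $d$ distinct eigenvalues, one of which is 1. ∎

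**Definition 3.4.** An *alias graph* for $\theta,\theta'\in\Theta$ is a nonempty set $\mathcal V$ of invertible matrices $R$ with $\sigma R=\sigma$ that has the following property. For every $R\in\mathcal V$ and $x\in\Sigma$, there are $g\in\mathbb N_0$ and $R_+\in\mathcal V$ with
$$R_+A'_{x,g}=A_{x,g}R. \tag{4}$$
We call such a relation an *edge* from $R$ to $R_+$ with label $(x,g)$.

An alias graph may be infinite or disconnected, and its gaps may be unbounded.

Following edges from a vertex $R$ defines a schedule. Multiplying the relations (4) along a path gives $\sigma\tau'_{\langle w\rangle}=\sigma\tau_{\langle w\rangle}R$. So Proposition 3.2 applies to $R\theta'R^{-1}$.

**Proposition 3.5.** *If $m\ge3$ and $\theta$ is generic, every alias graph has exactly one vertex.*

The proof compares first-order deformations of the two models, as is done in proofs of generic uniqueness for tensor decompositions (Chiantini and Ottaviani, 2012).

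*Proof.* Index the vertices as $R_s$. For each $s$ and $x$, fix an edge, with gap $g(s,x)$ and endpoint $sx$, and write $A_{s,x}=A_{x,g(s,x)}$. After conjugating $\theta'$, there is a vertex $0$ with $R_0=I$. By Proposition 3.2, $\theta'$ is generic and $\theta$ is algebraic over $\mathbb Q(\theta')$. Fix three letters $a,b,c$, and suppose that $R_h\ne I$ for some vertex $h$.

*Step 1: a vertex is determined by its gaps along $ccc\cdots$.* Let $P_s$ be the matrix with rows
$$\sigma A_{sc^{n-1},c}\cdots A_{s,c},\qquad n=0,\dots,d-1.$$
It is invertible at $\theta$ and at $\theta^\circ$ by Lemma 2.2(b). From (4) we get $R_s=P_s^{-1}P'_s$. If $d=2$, the rows are $\sigma$ and $\sigma\tau_c$ for every $s$, so $R_h=R_0$, a contradiction. From now on let $d\ge3$.

Define the integer power series
$$\gamma_s(u)=\sum_{n\ge1}g(sc^{n-1},c)u^n,\qquad D=\gamma_h-\gamma_0,\qquad H^x=g(h,x)+\gamma_{hx}-g(0,x)-\gamma_{0x}.$$
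Since $\gamma_s$ determines $R_s$, we have $D\ne0$. Also $H^a\neq0$. Otherwise the $a$-edges from $h$ and $0$ would have the same gap and the same endpoint, and (4) would give $R_h=R_0$.

*Step 2: a linear system that does not involve $\theta'$.* For a tangent vector $\Delta$ to $\Theta$, let a dot denote the derivative in direction $\Delta$. Call $\Delta$ *admissible* if there are matrices $K_s$, with $K_0=0$ and $\sigma K_s=0$, such that
$$E_{s,x}:=\dot A_{s,x}+A_{s,x}K_s-K_{sx}A_{s,x}$$
has equal columns for $x\in\{a,b\}$ and vanishes for all other $x$.

The equations $E_{s,c}=0$ telescope to $\dot P_s+P_sK_s=0$, so $K_s=-P_s^{-1}\dot P_s$. Admissibility is therefore a linear system in $\Delta$ alone. Its coefficients are rational functions on $\Theta$ that are defined over $\mathbb Q$ and regular at $\theta^\circ$. The vectors
$$\Delta_a=-\Delta_b=r\sigma,\qquad\Delta_x=0\quad(x\ne a,b), \tag{5}$$
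with $r$ any column vector, are always admissible, with all $K_s=0$.

We claim that there are no others at $\theta$. The rank of the system at a generic point is at least its rank at $\theta^\circ$, so it suffices to prove this at $\theta^\circ$.

*Step 3: solving the system at $\theta^\circ$.* Fix $i$, and for $j\ne i$ put $t_j=\Delta_\emptyset^{ij}$ and $u_j=p_{j,c}/p_{i,c}$. For every row index $k$,
$$E^{kj}_{s,x}=\Delta_x^{kj}+g(s,x)\,p_{j,x}\Delta_\emptyset^{kj}+p_{k,x}K_s^{kj}-p_{j,x}K_{sx}^{kj}. \tag{6}$$

Expand all quantities as Laurent series in $1/p_{i,c}$. For $k\ne i$, the coefficients of the recursion $E_{s,c}^{kj}=0$ do not involve $p_{i,c}$. So the degree of $K^{kj}_{sc^n}$ in $p_{i,c}$ is bounded above as $n\to\infty$. Since $\sigma K_{sc^n}=0$, the same is true for $k=i$.

For $k=i$, the recursion reads
$$K_s^{ij}=u_j\big(K_{sc}^{ij}-\Delta_c^{ij}/p_{j,c}-g(s,c)t_j\big).$$
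We may iterate it indefinitely, because $u_j^nK_{sc^n}^{ij}\to0$ as a Laurent series. Subtracting the result for $K_0=0$ gives
$$K_s^{ij}=-t_j\,(\gamma_s-\gamma_0)(u_j). \tag{7}$$
Substituting (7) in (6) yields
$$(E_{h,x}-E_{0,x})^{ij}=t_jW_j^x,\qquad W_j^x:=p_{j,x}H^x(u_j)-p_{i,x}D(u_j).$$

Choose $l\notin\{i,j\}$. Equality of columns gives $t_jW_j^x=t_lW_l^x$ for $x=a,b$. We show that the determinant $W_j^aW_l^b-W_l^aW_j^b$ is nonzero.

Set $p_{i,a}=p_{l,a}=0$, and set to zero all indeterminates that belong to letters other than $a,b,c$. Then $W_l^a=0$, $p_{i,b}=1-p_{i,c}$, and $p_{l,b}=1-u_lp_{i,c}$. The determinant becomes
$$p_{j,a}H^a(u_j)\Big[\big(H^b(u_l)-D(u_l)\big)+p_{i,c}\big(D(u_l)-u_lH^b(u_l)\big)\Big].$$
The two summands in the bracket are homogeneous of degrees 0 and 1 in $(p_{i,c},p_{l,c})$. If the bracket vanished, we would have $D=H^b$ and $D=uH^b$, hence $D=0$. Since $D\neq0$ and $H^a\ne0$, the determinant is nonzero.

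Thus $t_j=0$ for all $i\ne j$. So $\Delta_\emptyset$ is diagonal, and by (7) so is every $K_s$. These matrices have zero column sums, so they vanish. Then $E_{s,x}=\Delta_x$, and $\Delta$ has the form (5). This proves the claim.

*Step 4: deforming $\theta'$.* Let $r'\in\mathbb Q^d$. Since $\theta'$ is generic, $\mathbb Q(\theta')$ has a derivation $\partial$ with $\partial\tau'_a=-\partial\tau'_b=r'\sigma$ and $\partial\tau'_x=0$ for the other letters. It extends to the algebraic extension $\mathbb Q(\theta,\theta')$, which contains the entries of every $R_s$.

Put $\Delta=\partial\theta$ and $K_s=(\partial R_s)R_s^{-1}$. Differentiating (4) gives
$$E_{s,x}=R_{sx}T'^{\,g(s,x)}(\partial\tau'_x)R_s^{-1}.$$
Since $\sigma R_s^{-1}=\sigma$, the vector $\Delta$ is admissible. By the claim, it has the form (5), and all $K_s$ vanish. The equation for $x=a$ becomes
$$T^{g(s,a)}r=R_{sa}T'^{\,g(s,a)}r'.$$
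By (4), this says $r=\tau_aR_s(\tau'_a)^{-1}r'$. The left side does not depend on $s$, and $r'$ was arbitrary. Hence $R_h=R_0$, a contradiction. ∎

### 3.4 Theoretical Analysis of Algorithm 1

**Assumption 3.6.** The process $X$ is generated by an OOM $(\theta,\omega)$ with $\theta$ generic. There is $\eta>0$ with $f(wx)\ge\eta f(w)$ for all $w\in\Sigma^*$ and $x\in\Sigma$.

**Assumption 3.7.** The missingness is AMSAR.

Assumption 3.6 holds for almost every $\theta$ with positive entries and every probability vector $\omega$. It gives $\sigma\tau_x\omega_t\ge\eta$. By Lemma 2.2(b), the states $\omega_t$ are bounded.

Call a sequence of lengths $n\to\infty$ *$\delta$-regular*, for $\delta>0$, if along it the frequency of every word in $O_{1:n}$ converges and the limiting fraction of observed symbols is at least $\delta$. By a diagonal argument, such a sequence exists whenever the observed symbols have upper density at least $\delta$.

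The likelihood estimates in the next proof are standard; see Zhang (2006) and, for adaptively collected data, Q. Liu et al. (2023).

**Lemma 3.8.** *Under Assumptions 3.6 and 3.7, the following holds almost surely. For every limit point $\theta'$ of $(\hat\theta_n)$ and every $\delta$-regular sequence, there is a stationary process $(v_t,v'_t,Y_t)$ in $\mathbb R^d\times\mathbb R^d\times\Gamma$ with these properties.*

*(i) $Y$ has infinitely many observed symbols, and $\mathbb P(Y_1\ne\emptyset)\ge\delta$. A word that begins with an observed symbol has positive probability exactly when its limiting frequency is positive.*

*(ii) $\sigma v_t=\sigma v'_t=1$. Moreover, $\tau_{Y_t}v_t=\kappa_tv_{t+1}$ and $\tau'_{Y_t}v'_t=\kappa_tv'_{t+1}$ with the same $\kappa_t>0$.*

*(iii) $\mathbb P(Y_1=x\mid v_1,v_1',\,Y_1\ne\emptyset)\ge\eta$ for all $x\in\Sigma$.*

*Proof.* Let $\mathcal M_*\in\mathcal K$ generate $X$. For $N\in\mathcal N_n$, let $\omega_t^N$ be its state, taken to be $e_1$ once its likelihood is zero. Put
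$$h_t^N=\mathbf 1_{O_t\ne\emptyset}\Big(1-\sum_x\sqrt{\sigma\tau_x\omega_t\cdot\sigma\tau^N_x\omega_t^N}\Big).$$
Evaluate all likelihoods at $O_{1:n}$. Almost surely, for all large $n$ and all $N\in\mathcal N_n$,
$$f_{[\mathcal M_*]_n}\ge f/2,\qquad f_N\le e^{\sqrt n}f/2,\qquad\sqrt{f_N/f}\,\exp\sum_{t\le n}h_t^N\le e^{\sqrt n}. \tag{8}$$
The first inequality fails with probability $O(n^{-3})$, by (1) and Lemma 2.1. For the other two, note that $f_N/f$ and the left side of the third are values of nonnegative supermartingales starting at 1, by (1) and $1-h\le e^{-h}$. Markov's inequality, a union bound and Borel–Cantelli give (8).

In the same way, Azuma's inequality gives, almost surely,
$$\max_{N\in\mathcal N_n}\Big|\sum_{t\le n}\phi(\omega_t,\omega_t^N)\,\mathbf 1_{O_t\ne\emptyset}\,(\mathbf 1_{O_t=x}-\sigma\tau_x\omega_t)\Big|=o(n). \tag{9}$$
This holds for a countable dense set of continuous functions $\phi$ on a compact set containing the states, and hence for all of them.

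By (8), $\mathcal M_*$ passes all tests from some $j_0$ on. So for $k\ge n\geq j_0$, the estimate at time $k$ passes test $n$. Choose such a $k$ with $\hat\theta_k$ within $1/n$ of $\theta'$, and let $N_n\in\mathcal N_n$ be the chosen point in the cell of that estimate. The operators of $N_n$ tend to $\theta'$. By (8), $f_{N_n}>0$ and $\sum_{t\le n}h_t^{N_n}\le2\sqrt n$.

Take the empirical distribution of the first $n$ shifts of the sequence $(\omega_t,\omega_t^{N_n},O_t)_{t\ge1}$. By compactness, these distributions have a weak limit along a subsequence of the given sequence, and the limit is stationary. The state recursions pass to the limit. The bound on $\sum h_t^{N_n}$ forces $\sigma\tau_xv_t=\sigma\tau'_xv'_t$ whenever $Y_t\ne\emptyset$, which gives (ii). Equation (9) gives (iii).

Finally, condition on the invariant event that $Y$ has infinitely many observed symbols. By Poincaré recurrence, it contains $\{Y_1\ne\emptyset\}$ up to a null set. The conditioning therefore preserves (ii) and (iii) and gives (i). ∎

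**Lemma 3.9.** *For such a process, there are random matrices $R_t$, defined when $Y_t\neq\emptyset$ by a fixed function of $Y_tY_{t+1}\cdots$, whose values form an alias graph. Almost surely, consecutive observation times follow an edge with the observed label. For every vertex $R$ and letter $x$, we have $\mathbb P(Y_1=x\mid R_1=R,\,Y_1\neq\emptyset)\ge\eta$.*

*Proof.* We first show that
$$\mathbb P(v_1\in U,\ Y_1\ne\emptyset)=0\quad\text{for every proper subspace }U. \tag{10}$$
As in Furstenberg (1963), take $U$ of least dimension with positive probability. By (iii), the event $\{v_1\in U,\,Y_1=x\}$ has positive probability for each $x$. By recurrence, there is a word $w$ beginning with $x$ such that, with positive probability, $v_1\in U$, $Y$ begins with $w$, and $v_{|w|+1}\in U$. On this event $v_1\in U\cap\tau_w^{-1}U$, so minimality gives $\tau_wU\subseteq U$. Using two different letters $x$ and Lemma 2.2(c), we get $U=\mathbb R^d$. This proves (10).

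Let $w_0,\dots,w_{d-1}$ be the shortest prefixes of $Y_tY_{t+1}\cdots$ with $0,\dots,d-1$ observed symbols. Let $P$ and $P'$ have rows $\sigma\tau_{w_k}$ and $\sigma\tau'_{w_k}$, and put $R_t=P^{-1}P'$. Then $R_t$ takes countably many values, $\sigma R_t=\sigma$, and $R_tv'_t=v_t$ by (ii). Let $\mathcal V$ be the set of values that have positive probability on $\{Y_1\ne\emptyset\}$. By (10), they are all invertible.

For distinct $R,\tilde R\in\mathcal V$, the equalities $Rv_1'=v_1=\tilde Rv'_1$ put $v_1$ in the proper subspace $\ker(R^{-1}-\tilde R^{-1})$. So by (10), $R_1$ is almost surely a function of $(v_1,v_1')$. The last assertion now follows from (iii).

Consider an event of positive probability on which $R_1=R$, $Y$ begins with $x\emptyset^g$ followed by an observed symbol, and $R_{g+2}=R_+$. On it, (ii) gives $(R_+A'_{x,g}R^{-1}-A_{x,g})v_1=0$. By (10), relation (4) holds. Such an event exists for every $R$ and $x$, so $\mathcal V$ is an alias graph. ∎

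**Theorem 3.10.** *Under Assumptions 3.6 and 3.7, the following statements hold almost surely on the event that the observed symbols have positive upper density.*

*(a) Let $m\ge3$. The gap set $\mathcal G$ is full, and every limit point of $(\hat\theta_n)$ is similar to a member of the finite set $\mathcal A(\theta,\mathcal G)$. If $\mathcal G$ is neither of dead-time type nor of lattice type, there are invertible matrices $\rho_n$ with*
$$\rho_n\hat\theta_n\rho_n^{-1}\to\theta .$$

*(b) Let $m\ge2$. If the upper density is at least $\delta$, every limit point is similar to a member of a finite set that depends only on $\theta$, $\eta$ and $\delta$.*

*Proof.* Let $\theta'$ be a limit point.

(a) Apply Lemmas 3.8 and 3.9 to any regular sequence. Properties (i) and (iii) show that $\mathcal G$ is full. For each $(x,g)\in\mathcal G$, choose a regular sequence along which this pair has positive frequency. It yields an alias graph with an edge labeled $(x,g)$.

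The union of these graphs is an alias graph, so by Proposition 3.5 it has one vertex $R$. Its edges say that $R\theta'R^{-1}\in\mathcal A(\theta,\mathcal G)$. If $\mathcal G$ is of neither type, Proposition 3.3 shows that every limit point is similar to $\theta$. Compactness of $\mathcal K$ then gives the $\rho_n$.

(b) Use a $\delta$-regular sequence, and let $\mu=\mathbb P(\,\cdot\mid Y_1\ne\emptyset)$. The shift to the next observed symbol preserves $\mu$. By Kac's lemma, the mean gap is at most $1/\delta$.

Fix $L$. Call every vertex *$0$-good*. Call a vertex *$(k+1)$-good* if, for each letter, it has an edge with gap at most $L$ to a $k$-good vertex. Let $\beta_k=\mu(R_1\text{ is not }k\text{-good})$. By Lemma 3.9,
$$\beta_0=0,\qquad\eta\beta_{k+1}\le\beta_k+\frac1{\delta L}.$$
For $L$ large in terms of $\eta,\delta,m,d$, we get $\beta_{md}<1$, so some vertex $R$ is $md$-good. Then $R\theta'R^{-1}$ satisfies the equations of Proposition 3.2 for a schedule bounded by $L$. There are finitely many such schedules, and each has finitely many solutions. ∎

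## 4 Both Obstructions Occur

Every full set $\mathcal G$ is realized by an AMSAR rule. Observe $X_1$. After each observed $x$, draw the gap afresh from a fixed law with finite mean and support $\{g:(x,g)\in\mathcal G\}$. Under Assumption 3.6, the gap set is almost surely $\mathcal G$.

Under this rule, the likelihood of every possible data word is $\sigma$ times a product of matrices $A_{x,g}$, with $(x,g)\in\mathcal G$, applied to $\omega$. An unfinished last gap makes no difference, since $\sigma T=\sigma$. So all entrywise positive members of $\mathcal A(\theta,\mathcal G)$, started from the same probability vector, give the data the same law.

**Theorem 4.1.** *Let $(p_x)$ be a positive probability vector. Every neighborhood of the i.i.d. model $\tau_x=p_x\sigma^\top\sigma/d$ contains a nonempty open set of positive tuples $\theta\in\Theta$ with the following property.*

*(a) If $\mathcal G$ is the graph of a function with $r\ge2$ different values, then $\mathcal A(\theta,\mathcal G)$ contains $\binom{r(d-1)}{d-1}$ positive tuples whose matrices $T$ have pairwise different spectra.*

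*(b) If $\mathcal G$ is of lattice type and $d\ge3$, then $\mathcal A(\theta,\mathcal G)$ contains two such tuples.*

*Proof.* Write matrices in block form for the splitting $\mathbb R^d=\mathbb R\sigma^\top\oplus\ker\sigma$. The i.i.d. model is $\tau_x=p_x\oplus0$, and all nearby tuples are positive in the standard basis.

(a) We construct solutions of a matrix polynomial equation from its eigenpairs, following Dennis et al. (1976). Let $e=d-1$, and let $g_1,\dots,g_r$ be the values of the function $g$. Fix distinct positive numbers $\lambda_1,\dots,\lambda_{re}$. Given rows $\ell_1,\dots,\ell_{re}\in\mathbb R^e$, consider the square linear system for $e\times e$ matrices $B_j$,
$$\ell_i\,Q_0(\lambda_i)=0\quad(1\le i\le re),\qquad Q_0(\lambda):=\sum_j\lambda^{-g_j-1}B_j-I.$$

First let each coordinate vector occur $r$ times among the $\ell_i$. By Descartes' rule of signs, the system is nonsingular. Its solution is diagonal, and the same rule shows that each $\lambda_i$ is a simple root of $\det Q_0$. Now perturb the $\ell_i$ so that any $e$ of them are independent. The system stays nonsingular and these roots stay simple.

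Split each $B_j$ as a sum of matrices $B_x$ over the letters with $g(x)=g_j$. For small $\varepsilon>0$, put $A_x=p_x\oplus\varepsilon^{g(x)+1}B_x$, and form $Q$ from these matrices as in (3). Then $\det Q$ has the simple roots $1$ and $\varepsilon\lambda_i$, with left null vectors $\sigma$ and $(0,\ell_i)$.

For each $e$-element subset $J$ of $\{1,\dots,re\}$, let $T_J$ have the left eigenpairs $(1,\sigma)$ and $(\varepsilon\lambda_i,(0,\ell_i))$ for $i\in J$. Define $\theta_J$ by
$$\tau_{J,x}=T_J^{-g(x)}A_x .$$
Testing on these eigenvectors shows that $\sum_x\tau_{J,x}=T_J$. So the $\theta_J$ lie in $\Theta$, and they all have $A_{x,g(x)}=A_x$. They have the form $p_x\oplus O(\varepsilon)$, so they are positive. The spectra of the $T_J$ are pairwise different.

Now let $\theta$ vary in $\Theta$ near one $\theta_J$, and form $Q$ from $\theta$. The relation $\sigma Q(1)=0$ persists. The other simple real roots and their null vectors stay real and move continuously. The same construction therefore works on an open set.

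(b) Let $\zeta=\exp(2\pi i/k(\mathcal G))$. Choose a real $(d-1)\times(d-1)$ matrix $B$ with simple spectrum and a non-real eigenvalue $\lambda$ such that $\zeta\lambda$ is not an eigenvalue. Start from $\tau_x=p_x(1\oplus\varepsilon B)$.

For nearby $\theta$, let $Z$ multiply the eigenlines of $T$ with eigenvalues near $\varepsilon\lambda$ and $\varepsilon\bar\lambda$ by $\zeta$ and $\bar\zeta$, and fix the other eigenlines. Then $Z$ is real, commutes with $T$, and satisfies $\sigma Z=\sigma$. Put $\tau'_x=Z\tau_x$. For $(x,g)\in\mathcal G$ we have $A'_{x,g}=Z^{g+1}A_{x,g}=A_{x,g}$. For small $\varepsilon$ and a small neighborhood, $\theta'$ is positive, and $T'=ZT$ has a different spectrum from $T$. ∎

**Corollary 4.2.** *Let $m\ge3$, $d\ge3$, and let $\mathcal G$ be full. The following are equivalent.*

*(i) Some estimator is consistent up to similarity whenever Assumptions 3.6 and 3.7 hold and the gap set is almost surely $\mathcal G$.*

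*(ii) $\mathcal G$ is neither of dead-time type nor of lattice type.*

*Proof.* Theorem 3.10 shows that (ii) implies (i). If (ii) fails, take a generic $\theta$ in the open set of Theorem 4.1. Its positive aliases are generic by Proposition 3.2, so they satisfy Assumption 3.6. They give the same data law, and the estimated spectrum cannot converge to two different limits. ∎

**Remark 4.3.** Hide exactly one value after each observed $a$, and nothing else. Taking $p_a$ small in Theorem 4.1(a) gives $\binom{2d-2}{d-1}$ indistinguishable models at an arbitrarily small missing rate.

These models are ergodic and asymptotically stationary. For $m\ge3$ and generic $\theta$, they also satisfy the rank assumption of Liu (2018), by Lemma 2.2 applied to nonempty words in two letters other than $a$. So the conclusion of Theorem 3.12 of that report cannot hold for any algorithm without a further hypothesis. The difficulty is in its Proposition 3.7, which applies the ergodic theorem for $X$ to the corrupted sequence. If values are hidden by fair coin flips, for instance, the frequency estimate defined there for a single symbol converges to half of its stationary probability.

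## 5 Conclusion

For generic OOMs over at least three symbols, the gap set decides whether AMSAR missingness can create aliases. However complicated the rule is, only dead times and lattices obstruct learning, and each leaves finitely many candidates. For the design of a measurement scheme, this gives a simple guarantee: it suffices that some symbol is followed, with positive frequency, by each of two consecutive gap lengths.

Two questions remain open. For binary alphabets we proved finite ambiguity and the existence of both obstructions, but we have not excluded further ones when $d\ge3$, because Proposition 3.5 uses a third letter. We have also not determined how much computation consistent learning requires in this generality.

## References

- E. Allman, C. Matias and J. Rhodes (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* 37.
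- D. Aurouet and V. Patilea (2025). Discrete-time Markov chains with random observation times. arXiv:2505.12971.
- F. Barsotti, Y. De Castro, T. Espinasse and P. Rochet (2014). Estimating the transition matrix of a Markov chain observed at random times. arXiv:1405.0384.
- L. Chiantini and G. Ottaviani (2012). On generic identifiability of 3-tensors of small rank. *SIAM J. Matrix Anal. Appl.* 33.
- J. Dennis, J. Traub and R. Weber (1976). The algebraic theory of matrix polynomials. *SIAM J. Numer. Anal.* 13.
- H. Furstenberg (1963). Noncommuting random products. *Trans. Amer. Math. Soc.* 108.
- J. Grüger, R. Kay and M. Schumacher (1991). The validity of inferences based on incomplete observations in disease state models. *Biometrics* 47.
- L. Hansen and T. Sargent (1983). The dimensionality of the aliasing problem in models with rational spectral densities. *Econometrica* 51.
- N. Higham and L. Lin (2011). On $p$th roots of stochastic matrices. *Linear Algebra Appl.* 435.
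- H. Jaeger (2000). Observable operator models for discrete stochastic time series. *Neural Computation* 12.
- Q. Liu, P. Netrapalli, C. Szepesvári and C. Jin (2023). Optimistic MLE: a generic model-based algorithm for partially observable sequential decision making. *STOC*.
- T. Liu (2018). A consistent method for learning OOMs from asymptotically stationary time series data containing missing values. arXiv:1808.03873.
- B. Perets, M. Kozdoba and S. Mannor (2023). Learning hidden Markov models when the locations of missing observations are unknown. *ICML*; arXiv:2203.06527.
- T. Petrie (1969). Probabilistic functions of finite state Markov chains. *Ann. Math. Statist.* 40.
- M. Thon (2017). *Spectral Learning of Sequential Systems*. PhD thesis, Jacobs University Bremen.
- T. Zhang (2006). From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.* 34.
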